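# THE ATTAINABLE INFORMATION IN THE PARTLY LINEAR ADDITIVE COX MODEL UNDER INDEPENDENT CENSORING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regression parameter of the partly linear additive Cox model can be estimated efficiently from randomly censored i.i.d. data. Huang (1999), who proved this, suggested that it extends to the Andersen–Gill model, where censoring may depend on the observed past. We show that in general it does not, for any finite Hölder smoothness $p>1/2$ of the additive components, and we find the bound that takes its place. Under standard boundedness and positivity conditions, let an unknown rule withdraw at most $n^{1-\gamma}$ of the $n$ subjects after a vanishing initial period. If $0<\gamma<1/(4p+2)$, the local asymptotic minimax variance is the inverse of the information, assumed nonsingular, in the larger model where every additive component varies freely with time. If $\gamma>1/(4p+2)$ and the least favorable directions are smooth, it is the usual bound. For a covariate-by-time interaction, root-$n$ estimation is impossible in the first regime although the usual information is positive. The new bound is attained by a sequential estimator whose martingale expansion holds under arbitrary predictable censoring and bounded predictable covariates.

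*Key words and phrases.* Additive regression, counting process, independent censoring, information bound, local asymptotic minimax, partial likelihood.

## 1. Introduction

In the partly linear additive Cox model, a subject with covariate $z=(x,w)\in R^d\times[0,1]^J$ has hazard

$$\lambda(t)\exp g(z),\qquad g(z)=x'\beta+\phi_1(w_1)+\cdots+\phi_J(w_J).\tag{1.1}$$

The baseline $\lambda$ and the smooth functions $\phi_j$ are unknown, and the target is $\beta$. Let $T$ be the observed time and $\Delta$ the failure indicator. Building on Sasieni (1992b), Huang (1999) showed that for randomly censored i.i.d. data the information for $\beta$ is

$$I=E\,\Delta\Big[X-a^*(T)-\sum_jh_j^*(W_j)\Big]^{\otimes2},\tag{1.2}$$

where $a^*$ and the $h_j^*$ are chosen by least squares. He also showed that a spline partial likelihood estimator has asymptotic variance $I^{-1}$.

The theory of the linear Cox model does not need random censoring. Andersen and Gill (1982) allow censoring and covariates to depend on the past of the whole sample, provided risk set averages converge. Censoring of this kind is called *independent* [Andersen, Borgan, Gill and Keiding (1993), Chapter III]. It covers, for example, ending the follow-up of a subgroup after an interim look. In his last section, Huang suggested that his results carry over to the Andersen–Gill model.

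The mildest test of this suggestion is an i.i.d. sample from which $o(n)$ subjects are withdrawn on the basis of the observed past. The limits of the risk set averages are then unchanged. So are the information bound (1.2) and the limit law of Cox's estimator in any fixed finite-dimensional model for the $\phi_j$. We show that the attainable information nevertheless drops to

$$I_*=E\,\Delta\Big[X-\sum_j\kappa_j^*(T,W_j)\Big]^{\otimes2},\tag{1.3}$$

where the least squares fit is now over arbitrary functions of $(T,W_j)$. This is the information one would have if each $\phi_j$ could change freely over time. For $J=1$ it is the information in the continuously stratified Cox model of Sasieni (1992a) and Dabrowska (1997).

Under the conditions of Section 3, with Hölder smoothness $p>1/2$ and a withdrawal rule unknown to the analyst, the drop occurs as the withdrawn fraction crosses $n^{-1/(4p+2)}$ on the scale of powers of $n$. It can occur in a simple randomized trial. With a time-dependent $X$ it can destroy the root-$n$ rate.

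The cause is regression to the mean. To attain $I$, an estimator must compare subjects with similar $W_j$ at different times. Such comparisons are biased if thin slices of the $W_j$ axis are withdrawn according to their early residuals. In a slice of width about $n^{-1/(2p+1)}$, the analyst cannot tell a residual from a feature of $\phi_j$. Proposition 4.1 makes this precise: withdrawals can imitate a small time-varying additive effect while looking like coin tosses.

Later work on (1.1) has mostly enlarged the class of regression functions. Huang, Kooperberg, Stone and Truong (2000) obtained rates for functional ANOVA models with time-dependent covariates. Zhong, Mueller and Wang (2022) proved efficiency for neural networks, and Lang, Liu and Qin (2024) did so under shape restrictions. These papers treat independent subjects.

Ritov and Bickel (1990) and Robins and Ritov (1997) showed that information bounds can be unattainable when nuisance functions are rough. As in the second paper, our least favorable prior links the regression function to the sampling mechanism, but here the regression function may have any number of derivatives. The closest phenomena known to us are in linear models. Chamberlain (2022) showed that feedback can destroy identification in short panels. Khamaru et al. (2021), Lattimore (2023) and Lin, Ying, Ghosh, Khamaru and Zhang (2023) proved dimension-dependent lower bounds for adaptive designs. We obtain the exact asymptotic risk, with i.i.d. covariates and a vanishing fraction of subjects affected.

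Our sequential estimator combines three known devices:

- predictable one-step corrections [Luedtke and van der Laan (2016); Deshpande et al. (2018)];
- balancing weights [see Hirshberg and Wager (2021)];
- prediction by averaging over a net with square-root likelihood weights [Yang and Barron (1999); Walker and Hjort (2001)].

Section 2 defines the sampling schemes and two estimators, and Section 3 states the results. Section 4 proves the lower bounds and Section 5 the upper bounds. Section 6 contains remarks, and two technical lemmas are in the Appendix.

## 2. Sampling schemes and definition of the estimators

For $p=k+\alpha$ with $k$ an integer and $0<\alpha\le1$, let

$$\|h\|_{(p)}=\max_{l\le k}\|h^{(l)}\|_\infty+\sup_{s\ne t}\frac{|h^{(k)}(s)-h^{(k)}(t)|}{|s-t|^\alpha}.$$

Fix known constants $p>1/2$ and $L>1$. Let $\Theta$ be the convex set of $(\beta,\phi_1,\ldots,\phi_J)$ with $|\beta|\le L$ and all $\|\phi_j\|_{(p)}\le L$. We write $g$ both for such a point and for its function in (1.1). Put $\varepsilon_n=n^{-p/(2p+1)}$. The letters $c,C$ denote positive constants that may change from line to line.

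**2.1. Two schemes.** In the *Andersen–Gill scheme*, $N_1,\ldots,N_n$ are counting processes on $[0,\tau]$ without common jumps. Their intensities with respect to a filtration $(\mathcal F_t)$ are $Y_i(t)\lambda(t)\exp g(Z_i(t))$. The processes $Y_i\in\{0,1\}$ and $Z_i=(X_i,W_i)$ are observed and predictable.

Let $t_1<\cdots<t_m$ be the event times, and let $i_k$ be the subject who fails at $t_k$. It is standard [Brémaud (1981), Chapter II] that

$$P(i_k=i\mid\mathcal F_{t_k-})=\pi_{ki}(g)\equiv\frac{Y_i(t_k)\exp g(Z_i(t_k))}{\sum_lY_l(t_k)\exp g(Z_l(t_k))}.\tag{2.1}$$

For a probability vector $\pi$ on a risk set, $\pi u$ denotes the $\pi$-average of $u$. Here $u$ is a vector indexed by the subjects or a function of their current covariates.

The *monitored scheme* is the following special case. A base sample $(Z_i,T_i^u,T_i^c)$, $1\le i\le n$, is i.i.d. The covariate $W_i$ is constant in time, and $X_i(\cdot)$ is a left-continuous path known at time 0. Given $Z_i$, the failure time $T_i^u$ has hazard (1.1) and is independent of the censoring time $T_i^c$. Put

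$$Y_i^0(t)=1\{T_i^u\wedge T_i^c\ge t\},\qquad N_i^0(t)=1\{T_i^u\le t\wedge T_i^c\}.$$

Let $\mathcal F_t$ be generated by the covariates, an independent randomizer $U$, and the failures and censorings of the base sample up to $t$.

A *rule* is a set of stopping times $D_1,\ldots,D_n$, given as fixed measurable functions of the base sample and $U$. We observe $Z_i$ and

$$Y_i(t)=Y_i^0(t)1\{t\le D_i\},\qquad N_i(t)=N_i^0(t\wedge D_i).$$

Subject $i$ is *withdrawn* if $D_i<\tau$. Estimators may not use the rule or $U$. With constant paths and no withdrawals, this is Huang's setting.

For $\gamma>0$, let $\mathcal C_n(\gamma)$ be the class of rules that withdraw at most $n^{1-\gamma}$ subjects and have all $D_i\ge1/\log n$.

**2.2. The sequential estimator.** This estimator is defined in any Andersen–Gill scheme. Let $\mathcal G_n\subset\Theta$ be an $\varepsilon_n$-net for the norm $|\beta|+\sum_j\|\phi_j\|_\infty$ with $\log|\mathcal G_n|\le Cn\varepsilon_n^2$. Such a net exists by Theorem 2.7.1 of van der Vaart and Wellner (1996). Define probability weights and a pilot estimate by

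$$\omega_k(f)\propto\prod_{l<k}\pi_{l,i_l}(f)^{1/2},\qquad \tilde g_k=\sum_{f\in\mathcal G_n}\omega_k(f)f .$$

Write $\tilde\beta_k$ for the linear coefficient of $\tilde g_k$, and put $\tilde\pi_k=\pi_k(\tilde g_k)$.

Divide $[0,1]$ into $\lceil n/\log n\rceil$ equal intervals. Let $\mathcal S_n$ be the space of functions $\sum_js_j(w_j)$ with each $s_j$ constant on these intervals. Define

$$\mathcal K(\pi)=\{e:\ \max_i|e_i|\le\log n,\ \ \pi(es)=0\text{ for all }s\in\mathcal S_n\}.\tag{2.2}$$

At time $t_k$, project each coordinate of $(X_i(t_k))_i$ onto $\mathcal K(\tilde\pi_k)$ in $L_2(\tilde\pi_k)$. This gives vectors $e_{ki}\in R^d$ for the subjects at risk. Put

$$A_k=\tilde\pi_k(e_kx'),\qquad A=\sum_kA_k,\qquad V=\sum_k\tilde\pi_k(e_ke_k'),$$

$$G=\sum_k(e_{k,i_k}+A_k\tilde\beta_k),\qquad \hat\beta_n=A^{-1}G.\tag{2.3}$$

Throughout, the inverse of a singular sample matrix is taken to be zero.

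**2.3. The pooled estimator.** The weights above are balanced within every risk set. Our second estimator balances only after summing over time. It uses constants $q\in(1/2,p\wedge1]$ and $L_1$ from condition (A3) below. For $f\in\Theta$, let

$$S(u;f)=\frac1n\sum_k\big[u(Z_{i_k}(t_k))-\pi_k(f)u\big],\qquad \Gamma_n(u,v;f)=\frac1n\sum_k\mathrm{Cov}_{\pi_k(f)}(u,v).$$

Let $S_{\rm in}$ be $S$ with the sum restricted to $t_k\le1/\log n$.

Let $\mathcal U$ consist of the functions $x'b+\sum_jh_j(w_j)$ with $|b|\le1$ and $\|h_j\|_{(q)}\le1$. Divide each $w_j$ axis into $K_n=\lceil n^{1/(2p+1)}\rceil$ equal bins. Let $\mathcal L_n$ consist of the functions that are a polynomial in $w_j$ of degree less than $p$ on one bin, are bounded by 1, and vanish elsewhere. Let $\check g$, with linear coefficient $\check\beta$, minimize over $\Theta$

$$Q_n(f)=K_n\sup_{u\in\mathcal L_n}|S_{\rm in}(u;f)|+\sup_{u\in\mathcal U}|S(u;f)|.$$

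Let $\mathcal V_n$ be the set of $v\in\mathcal U$ with $b=0$ and $\|v\|_\infty\le\bar\varepsilon_n\equiv\varepsilon_n\log^3n$. Among $R^d$-valued $h=\sum_jh_j(w_j)$ with $\|h_j\|_{(q)}\le L_1$ coordinatewise, let $\check h$ minimize $\sup_{v\in\mathcal V_n}|\Gamma_n(x-h,v;\check g)|$. Both criteria are continuous on sets that are compact in the supremum norm, so measurable minimizers exist. Define

$$\bar\beta_n=\check\beta+\Gamma_n(x-\check h,x;\check g)^{-1}S(x-\check h;\check g).\tag{2.4}$$

## 3. Main results

We use the following conditions.

**(A1)** $g\in\Theta$, $L^{-1}\le\lambda\le L$, $|X_i(t)|\le L$ and $W_i(t)\in[0,1]^J$.

**(A2)** The scheme is monitored, and the law of $(Z,T^c)$ does not depend on $n$ or on $(g,\lambda)$. The density of $W$ on $[0,1]^J$ is bounded away from 0 and $\infty$, and $P(T^c\ge\tau\mid Z)$ is bounded away from 0.

Under (A2), the matrices $I$ and $I_*$ refer to the base sample. Thus $T=T^u\wedge T^c$, $\Delta=1\{T^u\le T^c\wedge\tau\}$ and $X=X(T)$ in (1.2) and (1.3). Clearly $I_*\le I$.

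**(A3)** There are known $q\in(1/2,p\wedge1]$ and $L_1$ such that, for every $(g,\lambda)$ allowed by (A1), the $h_j^*$ can be chosen with $\|h_j^*\|_{(q)}\le L_1$ coordinatewise.

Condition (A3) plays the role of Huang's (B6) and is needed only for the pooled estimator. Section 4.1 gives a sufficient condition.

Call $(g_0,\lambda_0)$ an *interior point* if it satisfies the parameter bounds in (A1) with a constant smaller than $L$. Let $\mathcal P(\epsilon)$ be the set of parameters in (A1) with

$$|\beta-\beta_0|+\sum_j\|\phi_j-\phi_{0j}\|_{(p)}+\|\lambda-\lambda_0\|_\infty\le\epsilon .$$

A statement holds *locally uniformly* if it holds along every sequence of parameters in $\mathcal P(\epsilon_n)$ with $\epsilon_n\to0$. In such statements, $I$ and $I_*$ are evaluated at $(g_0,\lambda_0)$.

Let $\ell\ge0$ be a bounded continuous loss on $R^d$ with convex symmetric sublevel sets. For a positive definite matrix $M$, write $\ell[M]=E\ell(N(0,M^{-1}))$. The local minimax risk is

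$$R_n(\epsilon,\gamma)=\inf_{b_n}\ \sup_{\mathcal P(\epsilon)}\ \sup_{\mathcal C_n(\gamma)}E\,\ell\big(\sqrt n(b_n-\beta)\big),$$

where the infimum is over all estimators.

**THEOREM 3.1.** *Suppose (A1) and (A2) hold, and let $(g_0,\lambda_0)$ be an interior point.*

*(i) If $0<\gamma<1/(4p+2)$ and $I_*$ is nonsingular, then*

$$\lim_{\epsilon\downarrow0}\liminf_nR_n(\epsilon,\gamma)=\lim_{\epsilon\downarrow0}\limsup_nR_n(\epsilon,\gamma)=\ell[I_*].$$

*(ii) If $\gamma>1/(4p+2)$, (A3) holds and $I$ is nonsingular, then both limits equal $\ell[I]$.*

The loss of information also occurs at fixed parameter values.

**COROLLARY 3.1.** *Under the conditions of Theorem 3.1(i), fix $\lambda=\lambda_0$ and any sequence of estimators $b_n$. For all $g$ in a residual, hence dense, subset of the interior of $\Theta$ in the Hölder norm,*

$$\limsup_n\ \sup_{\mathcal C_n(\gamma)}E_g\,\ell\big(\sqrt n(b_n-\beta)\big)\ge\ell[I_*(g)].$$

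*In particular, if $I_*\ne I$ at $g_0$, no estimator satisfies $\sqrt n(b_n-\beta)\to_dN(0,I(g)^{-1})$ for every fixed $g$ near $g_0$ and every sequence of rules in $\mathcal C_n(\gamma)$.*

The next theorem gives the extension to the Andersen–Gill model that does hold.

**THEOREM 3.2.** *(i) In any Andersen–Gill scheme satisfying (A1),*

$$G-A\beta=M_n+r_n,$$

*where $M_n$ is a sum of martingale differences bounded by $C\log n$, with predictable variation $V+o_p(n)$. Moreover, $E|M_n|^2\le Cn$ and $E|r_n|=o(\sqrt n)$, uniformly over all such schemes and parameters. If $A/n\to_pA_0$ and $V/n\to_pV_0$ for constant matrices with $A_0$ nonsingular, then*

$$\sqrt n(\hat\beta_n-\beta)\to_dN\big(0,A_0^{-1}V_0(A_0^{-1})'\big).$$

*(ii) Suppose also that (A2) holds and that the rules withdraw $o_p(n)$ subjects. Then $A/n\to_pI_*$ and $V/n\to_pI_*$ locally uniformly. If $I_*$ is nonsingular, then $\sqrt n(\hat\beta_n-\beta)\to_dN(0,I_*^{-1})$ locally uniformly.*

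**THEOREM 3.3.** *Suppose (A1)–(A3) hold, $I$ is nonsingular and $\gamma>0$. Then, locally uniformly and for every sequence of rules in $\mathcal C_n(\gamma)$,*

$$\bar\beta_n-\beta=n^{-1/2}\zeta_n+O_p\big(n^{-\gamma-p/(2p+1)}\log^3n\big),\qquad\zeta_n\to_dN(0,I^{-1}).$$

The exponent in this remainder cannot be improved.

**THEOREM 3.4.** *Let $d=1$ and $X(t)=W_1\,1\{t>\tau/2\}$. Suppose (A1) and (A2) hold, $(g_0,\lambda_0)$ is an interior point and $\gamma>0$. Then $I>0=I_*$. For every $\epsilon>0$ and $a>\gamma+p/(2p+1)$,*

$$\liminf_n\ \inf_{b_n}\ \sup_{\mathcal P(\epsilon)}\ \sup_{\mathcal C_n(\gamma)}P\big(|b_n-\beta|\ge n^{-a}\big)\ge\tfrac12 .$$

*Hence, under (A3), the local minimax exponent is $\min\{1/2,\ \gamma+p/(2p+1)\}$.*

**REMARK 3.1.** Consider a randomized trial with $J=1$. Let $X\in\{0,1\}$ be a fair coin independent of $(W,T^c)$, with $\beta\ne0$ and $\phi_1$ nonconstant. Then

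$$\operatorname{logit}\kappa_1^*(t,w)=\beta-(e^\beta-1)e^{\phi_1(w)}\int_0^t\lambda .$$

This continuous function is constant in $w$ at $t=0$ but not at $t>0$. So $\kappa_1^*$ is not of the form $a(t)+h(w)$, and $I_*<I$.

**REMARK 3.2.** The covariate in Theorem 3.4 is a standard device for checking proportional hazards. As $\gamma\downarrow0$, the exponent for its coefficient approaches the nonparametric value $p/(2p+1)$.

**REMARK 3.3.** The lower bounds in Theorems 3.1(i) and 3.4 hold even if the analyst knows $\lambda$, the law of $(Z,T^c)$, and who was withdrawn and when. The rules in their proofs act at finitely many fixed times and use only observed data and independent randomization.

## 4. Calculation of the attainable information

**4.1. The two projections.** Let $\mu$ be the subprobability law of $(T,X(T),W)$ on $\{\Delta=1\}$. Its conditional law given $T=t$ is

$$\mu_tu=\frac{E[Y^0(t)e^{g(Z(t))}u(Z(t))]}{E[Y^0(t)e^{g(Z(t))}]}.$$

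By (A1) and (A2), the $(t,w)$-marginal of $\mu$ has a density between $c$ and $C$. Thus the $L_2(\mu)$ and Lebesgue norms are equivalent for functions of $(t,w)$. Under Lebesgue measure, components centered in different $w_j$ are orthogonal to each other and to functions of $t$. Hence the sumspaces in (1.2) and (1.3) are closed, as in Stone (1985) and Huang (1999).

Write $h^*=\sum_jh_j^*$ and $\kappa^*=\sum_j\kappa_j^*$. The same orthogonality lets us choose $a^*$ and the $h_j^*$ with bounded $L_2$ norms. They satisfy the normal equations

$$h_j^*(w_j)=E\Big[X-a^*(T)-\sum_{l\ne j}h_l^*(W_l)\,\Big|\,W_j=w_j,\Delta=1\Big]\tag{4.1}$$

and $a^*(t)=\mu_t(x-h^*)$. The conditional densities here are bounded, so $a^*$ and the $h_j^*$ are bounded. For almost every $t$, $\kappa^*(t,\cdot)$ is the additive projection of $x$ in $L_2(\mu_t)$. The same argument shows that the $\kappa_j^*$ can be chosen bounded uniformly in $t$.

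Changing $(g,\lambda)$ by $\epsilon$ in the supremum norm multiplies $\mu$ by a density between $e^{-C\epsilon}$ and $e^{C\epsilon}$. The forms $b'Ib$ and $b'I_*b$ are minima of integrals of squares. They are therefore continuous in $(g,\lambda)$, and their positivity does not depend on $(g,\lambda)$.

Equation (4.1) also gives a sufficient condition for (A3). Suppose $X$ is constant in time and $P(T^c\ge t,X\in dx,W\in dw)$ has a density with respect to $\nu(dx)\,dw$, for a finite measure $\nu$. Suppose this density is bounded and uniformly Lipschitz in $w$. Then the right side of (4.1) is a ratio of Hölder functions of order $p\wedge1$ whose denominator is bounded below, so (A3) holds. For the covariate of Theorem 3.4, the same condition on $P(T^c\ge t,W\in dw)$ suffices.

**4.2. Withdrawals can imitate time-varying effects.** Fix $0=\tau_0<\tau_1<\cdots<\tau_R=\tau$. Take the B-splines on $[0,1]$ of order $\lceil p\rceil+2$ with knot spacing $1/K$. Apply each to each coordinate of $w$, and list the resulting functions as $B_1,\ldots,B_Q$. Then $Q\le CK$ and $0\le B_l\le1$. The set $\{w:B_l(w)>0\}$, called *slab* $l$, has probability at most $C/K$. To *close* a slab is to withdraw every subject in it.

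Consider a time-varying effect

$$\chi(t,w)=\sum_l\chi_{rl}B_l(w)\quad\text{for }\tau_r<t\le\tau_{r+1},\qquad \chi_{0l}=0,\quad|\chi_{rl}|\le\delta .$$

Let $\theta_1,\ldots,\theta_Q$ be independent $N(0,K/n)$ variables, and write $\theta\cdot B=\sum_l\theta_lB_l$. In the following two experiments $\theta$ is drawn first and is not observed, and $(Z_i,T_i^c)$ has the law in (A2). The data include the closure times.

- **Experiment A.** The hazard is $\lambda\exp(g+\theta\cdot B+\chi)$. At each of $\tau_1,\ldots,\tau_{R-1}$, every open slab is closed with probability $\eta$ by an independent coin.
- **Experiment B.** The hazard is $\lambda\exp(g+\theta\cdot B)$. Slabs are closed at the same times by a rule indexed by $\theta$.

**PROPOSITION 4.1.** *Suppose $K\le n$, $0<\eta<1$ and*

$$\delta\,(n/K)^{1/2}\,\eta^{-1}\log n\to0.\tag{4.2}$$

*The rules in experiment B can be chosen so that the total variation distance between the laws of the data in A and B tends to zero. For each fixed $\theta$, the rule uses only the observed past and independent randomization.*

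PROOF. At each time $\tau_r$ we visit the slabs one at a time, skipping those already closed. At any stage, let $H$ be the observed history, including the covariates and all decisions so far. Let $\psi$ be the vector of current coefficients of the *open* slabs.

In B, $\psi$ is always a subvector of $\theta$. In A, $\psi$ starts at $\theta$, and a visit to slab $l$ at time $\tau_r$ has one of two outcomes. With probability $\eta$ the slab is closed and coordinate $l$ is deleted. Otherwise $\psi_l$ is increased by $y=\chi_{rl}-\chi_{r-1,l}$.

Call $(H,\psi)$ the state. Its initial law is the same in both experiments. Between the times $\tau_r$ it evolves by the same Markov kernel, because $B_l(W_i)=0$ whenever slab $l$ is closed and subject $i$ is at risk. It remains to match the visits.

Consider a visit to an open slab $l$. Let $f(\psi\mid H)$ be the conditional Lebesgue density of $\psi$ in experiment A just before the visit. Let $f_y$ be $f$ with $\psi_l$ replaced by $\psi_l-y$. In experiment B, keep the slab open with probability

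$$\min\Big\{1,\ (1-\eta)\frac{f_y(\psi\mid H)}{f(\psi\mid H)}\Big\}.\tag{4.3}$$

For fixed $\theta$, this is a function of the observed history.

Apply the visits of A and of B to the same state law, namely that of A. Conditionally on the previous history, the resulting subdensities are as follows.

| | slab stays open | slab is closed |
|---|---|---|
| A | $(1-\eta)f_y$ | $\eta\int f\,d\psi_l$ |
| B | $(1-\eta)f_y-[(1-\eta)f_y-f]_+$ | $\eta\int f\,d\psi_l+\int[(1-\eta)f_y-f]_+\,d\psi_l$ |

The last entry uses $\int f_y\,d\psi_l=\int f\,d\psi_l$. The total variation distance between the two results is therefore

$$d_{rl}=E_A\Big[1\{l\text{ is open}\}\int[(1-\eta)f_y-f]_+\,d\psi\Big].$$

Markov kernels do not increase total variation. By the triangle inequality, the final state laws in A and B differ by at most $\sum_{r,l}d_{rl}$.

To bound $d_{rl}$, extend the hazard in A past $\tau$ as $\exp(\theta\cdot B)$, so that all failure times are finite. Let $O$ consist of all $(Z_i,T_i^u,T_i^c)$ and all the coins. Let $P$ be the law of $(O,\theta)$ in A. Let $P'$ be the law of the same pair after $y$ is added to $\theta_l$, with $O$ unchanged.

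The state is a function of $(O,\theta)$. Where slab $l$ is open, its conditional densities under $P$ and $P'$ are $f$ and $f_y$. With $\Lambda=dP'/dP$, Jensen's inequality gives, for every $s\ge1$,

$$d_{rl}\le E_P[(1-\eta)\Lambda-1]_+\le e^{-s\eta}E_P\Lambda^s .$$

Put $a_i=-yB_l(W_i)$. Let $\mathcal E_i$ be the integrated hazard of subject $i$ at $T_i^u$. Under $P$, the $\mathcal E_i$ are independent standard exponentials given $\theta$ and the covariates. Moreover,

$$\Lambda=\exp\Big\{\frac nK\Big(y\theta_l-\frac{y^2}2\Big)\Big\}\prod_{i=1}^n\exp\{a_i-(e^{a_i}-1)\mathcal E_i\}.$$

If $s|y|\le1/2$, the conditional $s$th moment of the $i$th factor is

$$\frac{e^{sa_i}}{1+s(e^{a_i}-1)}\le\frac{e^{sa_i}}{1+sa_i}\le1+Cs^2a_i^2 .$$

Since $|y|\le2\delta$ and $Ea_i^2\le C\delta^2/K$, we obtain $E_P\Lambda^s\le\exp(Cs^2\delta^2n/K)$. Take $s=2\eta^{-1}\log n$. By (4.2), $d_{rl}\le2n^{-2}$ for large $n$. There are at most $CRK\le CRn$ visits, so the sum tends to zero. □

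We apply the proposition with

$$K=\lceil n^v\rceil,\quad0<v<\frac1{2p+1},\qquad\eta=n^{-\gamma'},\quad\gamma'>\gamma.\tag{4.4}$$

Each additive component of $\theta\cdot B$ then has Hölder norm at most

$$CK^p\max_l|\theta_l|=O_p(K^{p+1/2}n^{-1/2}\log n)=o_p(1).\tag{4.5}$$

In A, the expected number of subjects in closed slabs is at most $CR\eta n=o(n^{1-\gamma})$. This number is a function of the data, so in both experiments it exceeds $n^{1-\gamma}$ with probability $o(1)$. Modify the rules to skip any closure that would exceed this budget. The laws change by $o(1)$, and the modified rules belong to $\mathcal C_n(\gamma)$ once $1/\log n\le\tau_1$.

**4.3. Lower bounds.** We use the local asymptotic minimax theorem [van der Vaart and Wellner (1996), Theorem 3.11.5]. If experiments indexed by $b\in R^d$ are locally asymptotically normal with nonsingular information $M$, then any statistics $T_n$ satisfy

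$$\sup_{F\text{ finite}}\ \liminf_n\ \max_{b\in F}E_b\,\ell(T_n-b)\ge\ell[M].\tag{4.6}$$

PROOF OF THE LOWER BOUNDS IN THEOREM 3.1. For (i), choose $v$ and $\gamma'$ in (4.4) with $\gamma'<v/2$. This is possible because $\gamma<1/(4p+2)$.

Let $\kappa(t,w)=\sum_j\kappa_j(t,w_j)$ be $R^d$-valued and continuous in $w$. Let it be constant in $t$ on the intervals of some partition $(\tau_r)$, and zero on the first interval. Such functions approximate $\kappa^*$ arbitrarily well in $L_2(\mu)$. Choose spline approximations $\kappa_n\to\kappa$ uniformly, with bounded B-spline coefficients that vanish on the first interval.

For fixed $b\in R^d$, apply Proposition 4.1 with

$$\lambda=\lambda_0,\qquad g=g_0+n^{-1/2}b'x,\qquad\chi=-n^{-1/2}b'\kappa_n .$$

Here $\delta=O(n^{-1/2})$, so (4.2) holds. By (4.5), experiment B is, up to probability $o(1)$, a mixture of models with parameter in $\mathcal P(\epsilon)$ and rule in $\mathcal C_n(\gamma)$. All of them have $\beta=\beta_0+n^{-1/2}b$. Since $\ell$ is bounded, the maximum risk of any estimator $b_n$ is at least

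$$E_{A,b}\,\ell\big(\sqrt n(b_n-\beta_0)-b\big)-o(1).\tag{4.7}$$

In experiment A the hazard is

$$\lambda_0\exp\{g_0+\theta\cdot B+n^{-1/2}b'(x-\kappa_n)\}.$$

Reveal $\theta$, the coins and the base processes $(N_i^0,Y_i^0)$. The laws of $\theta$ and the coins do not depend on $b$. Given $\theta$ the subjects are i.i.d., and $\|\theta\cdot B\|_\infty\to_p0$. Let $M_i^0$ be the martingale of $N_i^0$ under $b=0$. As $x-\kappa_n$ is bounded, the log-likelihood ratio of $b$ to $0$ is

$$n^{-1/2}b'\sum_i\int_0^\tau\{X_i(t)-\kappa_n(t,W_i)\}\,dM_i^0(t)-\tfrac12b'I_\kappa b+o_p(1),$$

where $I_\kappa=\int(x-\kappa)^{\otimes2}d\mu\ge I_*$. The normalized sum converges in law to $N(0,I_\kappa)$ by the Lindeberg theorem, applied given $\theta$. By (4.6) and (4.7), $\liminf_nR_n(\epsilon,\gamma)\ge\ell[I_\kappa]$. Letting $\kappa\to\kappa^*$ gives the bound $\ell[I_*]$ for every $\epsilon>0$.

For (ii), use no withdrawals and the submodels

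$$\beta=\beta_0+n^{-1/2}b,\qquad\phi_j=\phi_{0j}-n^{-1/2}b'h_j,\qquad\lambda=\lambda_0\exp(-n^{-1/2}b'a),$$

with smooth $a,h_j$. Apply (4.6), and let $(a,h_j)\to(a^*,h_j^*)$ in $L_2$. □

PROOF OF COROLLARY 3.1. For fixed $n$ and a fixed rule, the risk is continuous in $g$, because the law of the base data is continuous in total variation. Let $F_{N,k}$ be the set of interior $g$ at which the risk is at most $\ell[I_*(g)]-1/k$ for all $n\ge N$ and all rules in $\mathcal C_n(\gamma)$. This set is relatively closed.

The lower bound just proved holds in every Hölder ball, with $\lambda$ fixed. Since $I_*$ is continuous, $F_{N,k}$ contains no ball. The first claim now follows from Baire's theorem.

For the second, take $\ell(y)=1-e^{-|y|^2}$. Then $\ell[M]=1-\det(\mathrm{Id}+2M^{-1})^{-1/2}$, so $\ell[I_*(g)]>\ell[I(g)]$ for $g$ near $g_0$. □

PROOF OF THEOREM 3.4. The function $w_11\{t>\tau/2\}$ belongs to the sumspace in (1.3) and not to the closed sumspace in (1.2). Hence $I_*=0<I$.

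Apply Proposition 4.1 with $R=2$, $\tau_1=\tau/2$, $\lambda=\lambda_0$ and

$$g=g_0+2n^{-a}x,\qquad\chi=-2n^{-a}w_11\{t>\tau/2\}.$$

B-splines reproduce $w_1$ with bounded coefficients, so $\delta=O(n^{-a})$. Choose $v,\gamma'$ in (4.4) with $a>\gamma'+(1-v)/2$. Then (4.2) holds.

Up to probability $o(1)$, both experiments are now mixtures of admissible models. In A the coefficient is $\beta_0$, and in B it is $\beta_0+2n^{-a}$. The events $\{|b_n-\beta|<n^{-a}\}$ for these two values are disjoint, and the two laws merge in total variation. This gives the lower bound. The exponent follows from Theorem 3.3 and the lower bound in Theorem 3.1(ii), whose proof holds for every $\gamma$. □

## 5. Rate of convergence and asymptotic normality

The upper bounds in Theorem 3.1 follow from Theorems 3.2(ii) and 3.3. Indeed, a failure of either bound would give a subsequence of rules, and of parameters converging to $(g_0,\lambda_0)$, that contradicts the corresponding theorem.

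Under (A2), let $\mathcal R=\{i:Y_i^0(\tau)=1\}$. With probability tending to one, $|\mathcal R|\ge cn$. Let $\pi^0(t)$ be the probability vector proportional to $Y_i^0(t)\exp g(Z_i(t))$, taken to be zero if the base risk set is empty.

**5.1. The sequential estimator.** Under (A1) the total intensity is at most $Cn$. Hence every nonnegative predictable process $H$ satisfies

$$E\sum_kH(t_k)\le Cn\int_0^\tau EH(t)\,dt.\tag{5.1}$$

In particular, $Em\le Cn$. Write $\pi_k=\pi_k(g)$. The ratios $\pi_{ki}(f)/\pi_{ki}$ lie between $c$ and $C$ for all $f\in\Theta$ and all subjects at risk.

**LEMMA 5.1.** *Under (A1), $\sigma_k^2\equiv\mathrm{Var}_{\tilde\pi_k}(g-\tilde g_k)$ satisfies $E\sum_k\sigma_k^2\le Cn\varepsilon_n^2$.*

PROOF. Let

$$F_k=|\mathcal G_n|^{-1}\sum_{f\in\mathcal G_n}\ \prod_{l\le k}\{\pi_{l,i_l}(f)/\pi_{l,i_l}\}^{1/2}.$$

By (2.1) and the inequality $\log y\le y-1$,

$$E\Big[\log\frac{F_k}{F_{k-1}}\,\Big|\,\mathcal F_{t_k-}\Big]\le-\frac12\sum_f\omega_k(f)\sum_i\Big(\sqrt{\pi_{ki}(f)}-\sqrt{\pi_{ki}}\Big)^2 .$$

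The log ratio $\log\{\pi_{ki}(f)/\pi_{ki}\}$ is bounded and equals $f-g$ up to a constant. So the inner sum is at least $c\,\mathrm{Var}_{\pi_k}(f-g)$. By convexity of the variance, the right side is at most $-c\sigma_k^2$. The increments are bounded and $Em<\infty$, so $E\log F_m\le-cE\sum_k\sigma_k^2$.

For a lower bound, keep in $F_m$ only a net point within $\varepsilon_n$ of $g$. Its conditional Kullback–Leibler divergence at each event is at most $C\varepsilon_n^2$. Thus $E\log F_m\ge-\log|\mathcal G_n|-C\varepsilon_n^2Em\ge-Cn\varepsilon_n^2$. □

PROOF OF THEOREM 3.2(i). Since $0\in\mathcal K(\tilde\pi_k)$, we have $\tilde\pi_k|e_k|^2\le L^2$. Let $D$ be $g-\tilde g_k$ centered under $\tilde\pi_k$. As $\tilde\pi_ke_k=0$, Taylor's formula gives

$$\pi_ke_k=\frac{\tilde\pi_k(e_k\exp D)}{\tilde\pi_k\exp D}=\tilde\pi_k(e_kD)+O(\sigma_k^2\log n).$$

The additive part of $D$ is uniformly within $C(\log n/n)^{p\wedge1}$ of a member of $\mathcal S_n$. By (2.2),

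$$\tilde\pi_k(e_kD)=A_k(\beta-\tilde\beta_k)+O\big((\log n/n)^{p\wedge1}\big).$$

Set $M_n=\sum_k(e_{k,i_k}-\pi_ke_k)$. By (2.1), its terms are martingale differences, and $E|M_n|^2\le CEm\le Cn$. By Lemma 5.1 and $p>1/2$, the remainder $r_n=G-A\beta-M_n$ satisfies

$$E|r_n|\le Cn^{1/(2p+1)}\log n+Cn(\log n/n)^{p\wedge1}=o(\sqrt n).$$

The predictable variation $\sum_k\mathrm{Cov}_{\pi_k}(e_k,e_k)$ differs from $V$ by at most $C\log^2n\sum_k\sigma_k$. By the Cauchy–Schwarz inequality, $E\sum_k\sigma_k\le Cn\varepsilon_n$, so this difference is $o_p(n)$. The martingale central limit theorem gives the last assertion. □

PROOF OF THEOREM 3.2(ii). In this proof $\mu$, $\mu_t$ and $\kappa^*$ refer to the limit $(g_0,\lambda_0)$. Put $\xi_t(z)=x-\kappa^*(t,w)$. For almost every $t$, it is orthogonal to all additive functions in $L_2(\mu_t)$. Hence

$$\Sigma(t)\equiv\mu_t(\xi_t\xi_t')=\mu_t(\xi_tx').$$

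Let $s_t$ be obtained by averaging each $\kappa_j^*(t,\cdot)$ over the intervals that define $\mathcal S_n$. Then $b_n^*(t)\equiv\mu_t|\kappa^*(t,\cdot)-s_t|^2$ tends to zero boundedly.

Let $\rho_n(t)$ be the supremum of $|\pi^0(t)u-\mu_tu|$ over the following functions $u$:

- $1\{|s|>1\}$ and $1\{s\ne0\}$, for $s\in\mathcal S_n$;
- the coordinates of $\xi_ts$, for $s\in\mathcal S_n$ with $\|s\|_\infty\le1$;
- the entries of $\xi_t\xi_t'$ and $\xi_tx'$, and $|\kappa^*(t,\cdot)-s_t|^2$.

Since $\dim\mathcal S_n\le Cn/\log n$, the first class has VC dimension $O(n/\log n)$. The second has supremum norm entropy at most $C(n/\log n)\log(C/y)$ at radius $y$.

For fixed $t$, $\pi^0(t)u$ is a ratio of i.i.d. averages. By the uniform entropy maximal inequality [van der Vaart and Wellner (1996), Theorem 2.14.1], the expected supremum of their deviations is $O((\log n)^{-1/2})$. The means converge, uniformly in $u$, to their values at $(g_0,\lambda_0)$. Hence $E\rho_n(t)\to0$. By (5.1) and bounded convergence,

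$$\frac1n\sum_k\{\rho_n(t_k)+b_n^*(t_k)\}\to_p0 .$$

When $|\mathcal R|\ge cn$, the distance $\|\tilde\pi_k-\pi^0(t_k)\|_1$ is at most $C\sigma_k$ plus $C$ times the withdrawn fraction. Let $\tilde\rho_k$ be defined as $\rho_n(t_k)$ with $\tilde\pi_k$ in place of $\pi^0(t_k)$. It follows that $n^{-1}\sum_k\tilde\rho_k\to_p0$.

The set $\mathcal K(\tilde\pi_k)$ is orthogonal to $\mathcal S_n$, so $e_k$ is also the coordinatewise projection of $x-s_{t_k}$. Projection onto a convex set is a contraction. Thus Lemma A.1 gives, for every fixed large $B$ and all large $n$,

$$\tilde\pi_k|e_k-\xi_{t_k}|^2\le C\{b_n^*(t_k)+B^{-1}+B\tilde\rho_k\}.$$

Since $B$ is arbitrary and $m\le n$, we get $n^{-1}\sum_k\tilde\pi_k|e_k-\xi_{t_k}|^2\to_p0$. Therefore both $A/n$ and $V/n$ equal $n^{-1}\sum_k\Sigma(t_k)+o_p(1)$.

The observed failures are those of the base sample with $o_p(n)$ exceptions. By the law of large numbers, the last sum converges to $\int\Sigma(t)\,d\mu=I_*$. Part (i) completes the proof. □

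**5.2. The pooled estimator.** Assume the conditions of Theorem 3.3. Here $\mu$, $h^*$ and $I$ refer to the current parameter. This does not affect the limit, because $I$ is continuous. Define

$$\Gamma(u,v)=\int\mathrm{Cov}_{\mu_t}(u,v)\,d\mu,\qquad u^*=x-h^*.$$

For every $v=x'b+\sum_jv_j(w_j)$, the definition of the projection gives

$$\Gamma(u^*,v)=Ib,\qquad\Gamma(v,v)\ge b'Ib.\tag{5.2}$$

Additive constants do not affect (2.1). Dropping one, write

$$D\equiv\check g-g=x'b+\sum_jD_j(w_j),\qquad b=\check\beta-\beta,\qquad\int_0^1D_j=0.$$

**LEMMA 5.2.** $|b|+\sum_j\|D_j\|_\infty=O_p(\varepsilon_n\log^2n)$.

PROOF. Write $K=K_n$. Choose a fixed integer $N$ so large that a polynomial of degree less than $p$ on an interval stays above half its maximum modulus on one of $N$ equal subintervals.

Since $p>1/2$, $n/K^2$ grows as a power of $n$. By binomial tail bounds, the following hold with probability tending to one, and we work on this event:

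- each bin contains at most $Cn/K$ subjects;
- two bins on different axes share at most $Cn/K^2$ subjects;
- each of the $N$ equal parts of each bin contains at least $cn/K$ members of $\mathcal R$;
- the number $m_0$ of failures up to time $1/\log n$ is at least $cn/\log n$.

For $u\in\mathcal L_n$, the martingale $nS_{\rm in}(u;g)$ has bounded increments and predictable variation at most $Cn/K$. Apply Freedman's (1975) inequality to a polynomial basis on each bin, and Lemma A.2(i) to $\mathcal U$. This gives

$$Q_n(\check g)\le Q_n(g)=O_p(\varepsilon_n\log n).\tag{5.3}$$

We also have the identity

$$S(u;g)-S(u;\check g)=\int_0^1\Gamma_n(u,D;g+yD)\,dy.\tag{5.4}$$

*Step 1: consistency of $\check\beta$.* Take $u=D$, which lies in a fixed multiple of $\mathcal U$. By (5.3) and (5.4), $\Gamma_n(D,D;g)\to_p0$. Lemma A.2(ii) and (5.2) give $b\to_p0$.

*Step 2: the additive components.* Let $\langle u,v\rangle$ be the average of $\mathrm{Cov}_{\pi_k(g+yD)}(u,v)$ over $y\in[0,1]$ and $k\le m_0$. No withdrawal affects these risk sets. So each probability vector $\pi$ involved has entries at most $C/n$, and at least $c/n$ on $\mathcal R$.

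Let $P_j$ be the binwise Taylor polynomial of $D_j$, so that $\|P_j-D_j\|_\infty\le C\varepsilon_n$. Put $P=\sum_jP_j$. Use (5.3), the version of (5.4) for $S_{\rm in}$, and the bound $\pi|u|\le C/K$ on $\mathcal L_n$. They yield

$$\sup_{u\in\mathcal L_n}|\langle u,P\rangle|\le\frac{e}{K},\qquad e=C|b|+O_p(\varepsilon_n\log^2n).\tag{5.5}$$

For a bin $H$ on axis $j$, let $a_H=\sup_H|P_j|$. Let $\bar a=K^{-1}\sum_Ha_H$, summing over the bins of all axes. Splitting $P$ over the bins, we obtain $\langle P,P\rangle\le e\bar a$ from (5.5). In the other direction,

$$\langle P,P\rangle^{1/2}\ge c\min_{|y|\le C}\frac1n\sum_{i\in\mathcal R}|P(W_i)-y|\ge c\min_y\int\Big|\sum_jD_j-y\Big|\,dw-O_p(\varepsilon_n).$$

The last step uses that the functions $1\{i\in\mathcal R\}|\sum_jD_j-y|$ range over a class with finite entropy integral, so their empirical means are uniformly accurate to $O_p(n^{-1/2})$.

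Integrating out the other coordinates shows that the integral is at least $\frac12\int|D_j|$ for each $j$. Equivalence of norms on polynomials gives $\bar a\le C\sum_j\int|D_j|+C\varepsilon_n$. Hence $\bar a\le C(e\bar a)^{1/2}+O_p(\varepsilon_n)$, which implies $\bar a\le Ce+O_p(\varepsilon_n)$.

Now fix a bin $H$ on axis $j$ with $a_H>0$, and take $u=P_j1_H/a_H$. The counting bounds give

$$\pi(uP_j)\ge\frac{ca_H}K,\qquad\sum_{l\ne j}\pi|uP_l|+\pi|u|\,\pi|P|\le\frac{C\bar a}K .$$

By (5.5), $a_H\le C(e+\bar a)$. Therefore

$$\sum_j\|D_j\|_\infty\le C|b|+O_p(\varepsilon_n\log^2n).\tag{5.6}$$

*Step 3: the rate of $\check\beta$.* By (A3), the coordinates of $u^*$ lie in a fixed multiple of $\mathcal U$. Take $u=u^*$ in (5.4). By (5.2), (5.3) and Lemma A.2(ii),

$$|Ib|\le O_p(\varepsilon_n\log n)+C\big(n^{-\gamma}+\|D\|_\infty\big)\|D\|_\infty .$$

Step 1 and (5.6) show that the factor in parentheses is $o_p(1)$. Substituting (5.6) for the remaining factor gives $|b|=O_p(\varepsilon_n\log^2n)$. The lemma follows from (5.6). □

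PROOF OF THEOREM 3.3. By (5.2), $\Gamma(u^*,v)=0$ for $v\in\mathcal V_n$. Replacing $g$ by $\check g$ changes $\Gamma_n(u,v;\cdot)$ by at most $C\|u\|_\infty\|v\|_\infty\|D\|_\infty$. Also $\bar\varepsilon_n^2=o(n^{-1/2})$. Lemmas 5.2 and A.2(ii) therefore give

$$\sup_{v\in\mathcal V_n}|\Gamma_n(u^*,v;\check g)|=O_p(n^{-\gamma}\bar\varepsilon_n)+o_p(n^{-1/2}).\tag{5.7}$$

By the definition of $\check h$, the same bound holds for $\check u=x-\check h$.

Let $v$ be a coordinate of $\check h-h^*$. Then $c\bar\varepsilon_nv\in\mathcal V_n$. Subtracting the two versions of (5.7) and dividing by $\bar\varepsilon_n$ gives $\Gamma_n(v,v;\check g)\to_p0$, and hence $\Gamma(v,v)\to_p0$. The functions $v$ are equicontinuous, and the density of $W$ under $\mu_t$ is bounded below. So $\min_y\|v-y\|_\infty\to_p0$. By Lemma A.2,

$$\check I\equiv\Gamma_n(\check u,x;\check g)=I+o_p(1),\qquad S(\check u;g)=S(u^*;g)+o_p(n^{-1/2}).$$

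By Lemma 5.2, $c\sum_jD_j\in\mathcal V_n$ with probability tending to one. Thus (5.4) and the bound (5.7) for $\check u$ give

$$S(\check u;\check g)=S(u^*;g)-\check I(\check\beta-\beta)+O_p(n^{-\gamma}\bar\varepsilon_n)+o_p(n^{-1/2}).$$

Inserting this in (2.4),

$$\bar\beta_n-\beta=\check I^{-1}S(u^*;g)+O_p(n^{-\gamma}\bar\varepsilon_n)+o_p(n^{-1/2}).$$

Finally, $\sqrt nS(u^*;g)$ is a martingale sum with increments $O(n^{-1/2})$ and predictable variation $\Gamma_n(u^*,u^*;g)=I+o_p(1)$. The martingale central limit theorem completes the proof. □

## 6. Concluding remarks

Each rule in Section 4 is an ordinary independent censoring mechanism. It is a fixed randomized function of the observed past, and it contributes a factor to the likelihood that is free of the parameters. It is harmful because it compares the data with a reference curve that equals the true one and that the analyst does not know.

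Such rules cannot be reliably recognized from the data. In the proof of Theorem 3.1(i), the mixtures used are contiguous to one in which the model holds and slabs are closed by coin tossing.

The lower bounds concern the worst case over unknown rules. They do not say that a particular familiar rule, such as type II censoring, causes a loss. We have not treated the critical exponent $\gamma=1/(4p+2)$, smoothness $p\le1/2$, or rules disclosed to the analyst. The initial period without withdrawals is used only for the pooled estimator.

The net in Section 2.2 is too large for practical use. It enters the proof only through Lemma 5.1, so any predictable pilot in $\Theta$ satisfying that bound can replace it. The rest of the computation consists of $d$ quadratic programs for each failure.

## APPENDIX

**Technical lemmas.** The first lemma shows that exact balance with bounded weights costs little.

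**LEMMA A.1.** *Let $\nu$ be a probability law for $z$ under which $w$ has a density bounded away from 0 and $\infty$. Let $\xi$ be a real function with $|\xi|\le F$, where $F\ge1$, and with $\nu(\xi s)=0$ for all $s\in\mathcal S_n$. For a probability vector $\pi$ on finitely many points, let $\rho$ be the supremum of $|\pi u-\nu u|$ over*

$$u=1\{|s|>1\},\qquad u=1\{s\ne0\},\qquad u=\xi s\ \text{ with }\|s\|_\infty\le1,$$

*where $s\in\mathcal S_n$. If $4F\le B\le\log n-F$, then*

$$\min_{e\in\mathcal K(\pi)}\pi(e-\xi)^2\le C(B^{-1}+B\rho),$$

*where $C$ depends only on $F$, $J$ and the density bounds.*

PROOF. By Lagrange duality for a feasible convex quadratic program, there is an $s\in\mathcal S_n$ such that half the minimum equals

$$\min_{\max_i|e_i|\le\log n}\pi\{\tfrac12(e-\xi)^2+se\}.$$

Insert $e=\xi-[s]_B$, where $[s]_B$ is $s$ truncated at $\pm B$. Half the minimum is then at most $\pi\Psi$, where

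$$\Psi=s\xi-\tfrac12|s|\min(|s|,B).$$

In particular, $\pi\Psi\ge0$. We have $\Psi\le F^2/2$ everywhere, and $\Psi\le-B^2/4$ where $|s|>B$. Hence $\pi(|s|>B)\le2F^2/B^2$. The Lebesgue measure of $\{|s|>B\}$ is therefore at most $\alpha=C(B^{-2}+\rho)$.

If $\alpha\ge1/2$, the lemma follows by taking $e=0$. Otherwise, Markov's inequality gives a point $w^0$ with two properties. First, $|s(w^0)|\le B$. Second, on the $J$ axis-parallel lines through $w^0$, the set $\{|s|>B\}$ has total length at most $2J\alpha$. Define

$$\bar s(w)=s(w^0)+\sum_j\big[s_j(w_j)-s_j(w_j^0)\big]_{2B}.$$

Then $\bar s\in\mathcal S_n$ and $\|\bar s\|_\infty\le(2J+1)B$. The set $\{s\ne\bar s\}$ has Lebesgue measure at most $2J\alpha$, so $\pi(s\ne\bar s)\le C\alpha$. Since $\Psi\le s\xi$ and $\nu(\bar s\xi)=0$,

$$\pi\Psi\le\pi(\bar s\xi)+CB\,\pi(s\ne\bar s)\le CB\rho+CB\alpha .\qquad\square$$

For the second lemma, let $\Gamma_n^0(u,v)$ be $\Gamma_n(u,v;g)$ computed from the base sample without withdrawals.

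**LEMMA A.2.** *Suppose (A1) and (A2) hold and the rule is in $\mathcal C_n(\gamma)$. For $a>0$, let $\mathcal U(a)=\{v\in\mathcal U:\|v\|_\infty\le a\}$. Then, uniformly in the parameters and the rule:*

*(i)* $E\sup_{v\in\mathcal U(a)}|S(v;g)|\le Cn^{-1/2}a^{1-1/(2q)}$.

*(ii)* $E\sup_{u\in\mathcal U,\,v\in\mathcal U(a)}|\Gamma_n^0(u,v)-\Gamma(u,v)|\le Cn^{-1/2}a^{1-1/(2q)}$. *If $|\mathcal R|\ge cn$, then also*

$$|\Gamma_n(u,v;g)-\Gamma_n^0(u,v)|\le Cn^{-\gamma}\|u\|_\infty\|v\|_\infty .$$

PROOF. The supremum norm entropy of $\mathcal U$ at radius $y$ is at most $Cy^{-1/q}$, and the same holds for products of two members. Since $q>1/2$, the entropy integral up to $Ca$ is at most $Ca^{1-1/(2q)}$.

(i) There are at most $n$ failures. By (2.1) and the Azuma–Hoeffding inequality, $v\mapsto\sqrt nS(v;g)$ has sub-Gaussian increments in the supremum norm. Dudley's bound [van der Vaart and Wellner (1996), Corollary 2.2.8] gives the claim.

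(ii) Let $P_n$ be the empirical measure of the base sample and $P$ its law. Then

$$\Gamma_n^0-\Gamma=\frac1n\sum_i\int_0^\tau\big(\mathrm{Cov}_{\pi^0(t)}-\mathrm{Cov}_{\mu_t}\big)(u,v)\,dN_i^0(t)+(P_n-P)\,\Delta\,\mathrm{Cov}_{\mu_T}(u,v).$$

Dudley's bound applies directly to the second term. For the first, (5.1) reduces the problem to a fixed $t$. For any bounded $f$,

$$|\pi^0(t)f-\mu_tf|\le C\big|(P_n-P)Y^0(t)e^gf\big|+C\|f\|_\infty\big|(P_n-P)Y^0(t)e^g\big|.$$

Apply this and Dudley's bound with $f=uv$, $f=v$ and $f=u$. In the covariance, the error for $f=u$ is multiplied by a mean of $v$, which is at most $a$ in modulus. This proves the first inequality.

For the last inequality, withdrawals delete at most $n^{1-\gamma}$ failures. At each remaining failure they change the probability vector by at most $Cn^{-\gamma}$ in total variation. □
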